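# The sharp threshold for negative momentum in proximal stochastic variance reduction is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** The one-parameter negative momentum method evaluates each variance reduced gradient at $\theta x+(1-\theta)\tilde x$, where $x$ is the current iterate and $\tilde x$ is the snapshot. Its existing guarantee requires a step size that vanishes as the epoch length $m$ grows. We determine when this restriction can be removed. For $\theta>2/3$, the method converges on convex and mildly nonconvex composite problems. With exact gradients and a convex objective, the step size $1/(\theta L)$ works for every $m$. For each fixed $\theta<2/3$, it fails on smooth strongly convex functions unless the step size is $O(1/(mL))$. Without a regularizer, the method over-relaxes a block of $m$ gradient steps by the factor $1/\theta$. Earlier theory allows factors $1+O(1/m)$, and quadratics allow every factor below $2$. We prove that the true limit for convex functions is $\frac32+\frac{\pi^2+o(1)}{4\ln m}$. We also determine the order of nonconvexity that a given $\theta$ tolerates.

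**Keywords:** negative momentum; variance reduction; proximal operator; over-relaxation; nonconvex; nonsmooth optimization

**Mathematics Subject Classification:** 65K05, 90C25, 90C30

## 1. Introduction

Many learning tasks lead to the regularized finite-sum problem

$$\min_{x\in\mathbb R^d}P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1.1}$$

with smooth, possibly nonconvex losses $f_i$ and a convex, possibly nonsmooth regularizer $h$.

The stochastic variance reduced gradient (SVRG) method of Johnson and Zhang [1] computes one full gradient per epoch, at a snapshot point. Xiao and Zhang [2] gave a proximal version, and Reddi et al. [3] analyzed it for nonconvex losses. Allen-Zhu [4] accelerated SVRG with the help of negative momentum, which pulls the query point toward the snapshot. He et al. [5] proposed a simpler use of this mechanism for convex problems. Cui et al. [6] carried it over to (1.1) in their mini-batch negative momentum proximal SVRG (MNMPSVRG) method, which has a single momentum parameter $\theta$.

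The theorem of [6] covers every $\theta\in(0,1)$, but it forces $\eta\le1/(m(m+1)L)$. Here $\eta$ is the step size, $m$ is the epoch length and $L$ is the smoothness constant. The guarantee for a whole epoch is then weaker than that for one full gradient step. We therefore ask how much negative momentum is compatible with long, productive epochs.

The question also arises outside variance reduction. If $h=0$, an epoch takes $m$ steps of size $a/L$, where $a=\theta\eta L$, and multiplies the total displacement by $\gamma=1/\theta$. Thus $\gamma$ is the relaxation factor of a fixed-point iteration. It is also the outer learning rate of Lookahead [7] and Local SGD [8].

Combettes and Yamada [9] bounded the relaxation factor for compositions of averaged maps. Luner and Grimmer [10] studied a single extrapolation after $m$ gradient steps, and [11] treats its periodic repetition. Khaled et al. [8] analyzed outer learning rates greater than one. For fixed $a$, the convergence conditions in [8, 9, 11] all require $\gamma=1+O(1/m)$, as Table 1 shows.

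**Table 1.** Conditions for convergence with $\gamma=1/\theta\ge1$.

| Reference | Problem class | Condition |
|---|---|---|
| [9] | convex, $h=0$, exact gradients | $\gamma<1+(2-a)/(am)$ |
| [8, Theorem 1] | convex, $h=0$, stochastic | $a(1+(\gamma-1)m)\le1/4$ |
| [11, Proposition 4] | convex, $h=0$, exact gradients | $m(\gamma-1)$ below a constant depending on $a$ |
| [6, Theorem 4.1] | nonconvex composite, stochastic | requires $\gamma a\le1/(m^2+m)$ |
| Theorem 4.2 | convex composite, exact gradients | $\gamma<3/2$ and $a\le1$, for every $m$ |

Our contributions are the following.

(1). We prove convergence of MNMPSVRG for every $\theta>2/3$, allowing a nonsmooth regularizer, nonconvex components and a weakly convex average (Theorem 4.1).

(2). We show that $2/3$ is sharp, and we find the next term. For convex problems, exact gradients and fixed $a\in(0,1)$, the boundary between guaranteed convergence and possible failure is

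$$\gamma=\frac32+\frac{\pi^2+o(1)}{4\ln m},\qquad\text{equivalently}\qquad\theta=\frac23-\frac{\pi^2+o(1)}{9\ln m}\tag{1.2}$$

as $m\to\infty$ (Theorems 4.2 and 5.1).

(3). For $\sigma$-weakly convex $f$, we show that $(1-\theta)^2\sigma\eta m$ must stay bounded (Theorem 5.2), and that this order is correct. Hence no fixed $\theta<1$ improves on the worst-case cost of full gradient descent for general nonconvex problems.

The constant $3/2$ has a geometric explanation when $h=0$. Suppose one block of gradient steps ends at $z$, at distance $r$ from its start. The next block starts at distance $(\gamma-1)r$ from $z$. It cannot move away from $z$ while its objective value exceeds $f(z)$. So it either improves on $z$ or has displacement at most $2(\gamma-1)r$, which is less than $r$ when $\gamma<3/2$. Conversely, gradient descent on a convex function can nearly traverse a half circle around $z$. The length of this half circle produces the factor $\pi^2$ in (1.2).

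Several of our tools come from earlier work. Allen-Zhu [12] treats an SVRG epoch as one long proximal gradient step. The inner objective (3.1) is a contracted function of the type used by Doikov and Nesterov [13]. We use the suffix averaging argument of Shamir and Zhang [14], the self-contractedness of proximal gradient sequences [15], and a refined descent inequality of the kind used in [16]. Rotating convex gradient trajectories go back to Baillon [17]. Building cycles by interpolation [18] follows Goujaud et al. [19].

Section 2 collects assumptions and definitions, and Section 3 describes the algorithm. Section 4 proves convergence. Section 5 gives matching counterexamples, and Section 6 concludes.

## 2. Notations and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Total expectation is denoted by $\mathbb E$, and $\|Z\|_{\mathbb E}=(\mathbb E\|Z\|^2)^{1/2}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The next two assumptions hold throughout.

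**Assumption 2.1.** *There are $L>0$ and $\sigma\in[0,L]$ such that $f+\frac\sigma2\|\cdot\|^2$ is convex and*

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2,\qquad x,y\in\mathbb R^d.$$

The inequality makes $f$ an $L$-smooth function, so $\sigma=L$ is always valid. The case $\sigma=0$ means that $f$ is convex, although the $f_i$ need not be.

**Assumption 2.2.** *The function $h$ is proper, convex and lower semicontinuous, and $P^*=\inf P$ is finite. The initial point $\tilde x^0$ lies in $\operatorname{dom}h$. We put $\Delta=P(\tilde x^0)-P^*$.*

**Definition 2.1.** *The proximal operator and the gradient mapping are*

$$\operatorname{prox}_{\eta h}(x)=\operatorname*{argmin}_u\Big\{h(u)+\frac{\|u-x\|^2}{2\eta}\Big\},\qquad\mathcal G_\eta(x)=\frac{x-\operatorname{prox}_{\eta h}(x-\eta\nabla f(x))}\eta.$$

If $\xi\in\partial h(x)$, then $x=\operatorname{prox}_{\eta h}(x+\eta\xi)$. Nonexpansiveness of the proximal operator therefore gives

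$$\|\mathcal G_\eta(x)\|\le\|\nabla f(x)+\xi\|.\tag{2.1}$$

**Definition 2.2.** *For $\lambda>0$ with $\sigma\lambda<1$, the gradient of the Moreau envelope of $P$ is $\nabla P_\lambda(z)=(z-\operatorname{prox}_{\lambda P}(z))/\lambda$.*

This is the usual stationarity measure for weakly convex problems [20]. By (2.1), the point $w=\operatorname{prox}_{\lambda P}(z)$ satisfies $\|\mathcal G_\eta(w)\|\le\|\nabla P_\lambda(z)\|$.

**Lemma 2.1.** [18] *Let $(p_j,G_j,F_j)$ be finitely many triples in $\mathbb R^d\times\mathbb R^d\times\mathbb R$. There is an $L$-smooth convex function with value $F_j$ and gradient $G_j$ at each $p_j$ if and only if*

$$F_j-F_k-\langle G_k,p_j-p_k\rangle\ge\frac1{2L}\|G_j-G_k\|^2\quad\text{for all }j\ne k.\tag{2.2}$$

If all the inequalities are strict, the function can be chosen strongly convex. To see this, subtract $\frac\mu2\|\cdot\|^2$ from the data, apply the lemma with constant $L-\mu$ for a small $\mu>0$, and add the quadratic back.

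## 3. The description of the MNMPSVRG algorithm

Algorithm 1 is the iteration of [6]. We change only the output, which is here the last interpolation point of a random epoch.

**Algorithm 1** MNMPSVRG.

**Require:** $\theta\in(0,1]$, step size $\eta$, epoch length $m$, mini-batch size $b$, number of epochs $S$, and $\tilde x^{-1}=\tilde x^0$.

1. For $s=0,\dots,S-1$:
   - Set $x_0=\tilde x^s$ and compute $\nabla f(\tilde x^s)$.
   - For $t=0,\dots,m-1$, draw a uniform subset $I_t\subset\{1,\dots,n\}$ of size $b$ and set
   $$y_t=\theta x_t+(1-\theta)\tilde x^s,\qquad v_t=\frac1b\sum_{i\in I_t}\big(\nabla f_i(y_t)-\nabla f_i(\tilde x^s)\big)+\nabla f(\tilde x^s),$$
   $$x_{t+1}=\operatorname{prox}_{\eta h}(x_t-\eta v_t).$$
   - Set $\tilde x^{s+1}=x_m$.
2. Return $z$, drawn uniformly from the points $z^s=\theta\tilde x^s+(1-\theta)\tilde x^{s-1}$, $0\le s<S$.

We use the notation

$$T=mS,\qquad a=\theta\eta L,\qquad\gamma=\frac1\theta,\qquad\beta=\gamma-1,\qquad e_s=\tilde x^{s+1}-\tilde x^s,\qquad d_t=x_{t+1}-x_t,$$

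and always assume $a\le1$. The *exact version* of the algorithm has $v_t=\nabla f(y_t)$. It occurs when $b=n$, and also for every $b$ when all the $f_i$ coincide.

Epoch $s$ is a stochastic proximal gradient method for

$$\Psi_s=\psi_s+h,\qquad\psi_s(x)=\frac1\theta f\big(\theta x+(1-\theta)\tilde x^s\big),\tag{3.1}$$

because $\nabla\psi_s(x_t)=\nabla f(y_t)$. The function $\psi_s$ is $\theta L$-smooth, and $\psi_s+\frac{\theta\sigma}2\|\cdot\|^2$ is convex. The error $\zeta_t=v_t-\nabla\psi_s(x_t)$ has zero conditional mean, and Assumption 2.1 gives

$$\eta^2\,\mathbb E\|\zeta_t\|^2\le\frac{a^2}b\,\mathbb E\|x_t-x_0\|^2.\tag{3.2}$$

When $h=0$, the exact version can be written as

$$y_0=\tilde x^s,\qquad y_{t+1}=y_t-\frac aL\nabla f(y_t),\qquad\tilde x^{s+1}=y_0+\gamma(y_m-y_0).\tag{3.3}$$

**Definition 3.1.** *A factor $\gamma\ge1$ is admissible for $(a,m)$ if the snapshots of the exact version converge to a minimizer, from every initial point, on every problem with $\sigma=0$ that has a minimizer.*

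## 4. Convergence analysis

The first two lemmas concern a single epoch, so we omit the index $s$.

**Lemma 4.1.** *If $u\in\operatorname{dom}h$ is determined before $I_t$ is drawn, then*

$$2\eta\,\mathbb E[\Psi(x_{t+1})-\Psi(u)]\le\mathbb E\big[(1+\sigma\eta)\|x_t-u\|^2-\|x_{t+1}-u\|^2-(1-a)\|d_t\|^2+2\eta^2\|\zeta_t\|^2\big].\tag{4.1}$$

*Proof.* Optimality of the proximal step gives

$$h(x_{t+1})-h(u)\le\langle v_t,u-x_{t+1}\rangle+\frac1{2\eta}\big(\|x_t-u\|^2-\|x_{t+1}-u\|^2-\|d_t\|^2\big).$$

Smoothness and weak convexity give

$$\psi(x_{t+1})-\psi(u)\le\langle\nabla\psi(x_t),x_{t+1}-u\rangle+\frac{\theta L}2\|d_t\|^2+\frac\sigma2\|x_t-u\|^2.$$

After adding these, it remains to bound $\mathbb E\langle\zeta_t,u-x_{t+1}\rangle$. Let $x'=\operatorname{prox}_{\eta h}(x_t-\eta\nabla\psi(x_t))$. Then $\mathbb E\langle\zeta_t,u-x'\rangle=0$ and $\|x'-x_{t+1}\|\le\eta\|\zeta_t\|$. Hence the term is at most $\eta\,\mathbb E\|\zeta_t\|^2$. □

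For the analysis, we split an epoch into $J$ blocks of length $\ell=m/J$, where $J$ divides $m$. The main case is $J=1$. Larger values accommodate stronger nonconvexity. Define

$$\lambda=\eta\ell,\qquad\rho=(1+\ln m)\Big(4\sigma\lambda+\frac{2Jma^2}b\Big),\qquad Q=\sum_{j=0}^{J-1}\mathbb E\|x_{(j+1)\ell}-x_{j\ell}\|^2.$$

For the exact version, we instead set $\rho=4\sigma\lambda$.

**Lemma 4.2.** *Suppose $\theta\eta(L+\sigma)\le1$ and $\rho\le1/50$. If $u\in\operatorname{dom}h$ is determined at the start of the epoch, then*

$$2\lambda\,\mathbb E[\Psi(x_m)-\Psi(u)]\le-(1-9\rho)Q-2\,\mathbb E\langle x_\ell-x_0,x_0-u\rangle+2\sigma\lambda\,\mathbb E\|x_0-u\|^2.\tag{4.2}$$

*Proof.* Put $D_j=\max_{0\le k\le\ell}\|x_{j\ell+k}-x_{j\ell}\|_{\mathbb E}$ and $D^2=\sum_jD_j^2$. Then $\mathbb E\|x_t-x_0\|^2\le JD^2$. By (3.2),

$$\eta^2\,\mathbb E\|\zeta_t\|^2\le N:=Ja^2D^2/b.$$

In the exact version we take $N=0$.

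We first show that $D^2\le9Q$. Fix $j$. Let $\bar x_0=x_{j\ell},\bar x_1,\dots,\bar x_\ell$ be the exact proximal gradient iterates, with step $\eta$, for

$$\Psi+\frac{\theta\sigma}2\|\cdot-x_{j\ell}\|^2.$$

Its smooth part is convex and $(1/\eta)$-smooth. Apply the deterministic convex form of (4.1) to this function. The choice $u=\bar x_k$ shows that its values decrease. The choice $u=\bar x_\ell$ then shows that $\|\bar x_k-\bar x_\ell\|$ is nonincreasing in $k$. Hence

$$\|\bar x_k-\bar x_0\|\le2\|\bar x_\ell-\bar x_0\|.$$

The gradient step for this function and the proximal operator are both nonexpansive. Since $\zeta_t$ is conditionally centered, the numbers $\nu_k=\|x_{j\ell+k}-\bar x_k\|_{\mathbb E}$ satisfy

$$\nu_0=0,\qquad\nu_{k+1}^2\le(\nu_k+\eta\sigma D_j)^2+N.$$

Induction gives $\nu_k\le k\eta\sigma D_j+\sqrt{kN}$. Therefore

$$D_j\le2\|x_{(j+1)\ell}-x_{j\ell}\|_{\mathbb E}+3\sigma\lambda D_j+3\sqrt{\ell N}.$$

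Take the Euclidean norm over $j$, and use $\sigma\lambda\le1/200$ and $mN\le D^2/100$. This gives $D\le2\sqrt Q+D/3$, so $D^2\le9Q$.

Next we bound the last value in block $j$. For $1\le i\le\ell$, let $F_i=\mathbb E\Psi(x_{j\ell+i})$, and let $\bar F_i$ be the mean of $F_i,\dots,F_\ell$. Put $c_j=2\sigma D_j^2+N/\eta$. For $i<\ell$, summing (4.1) over the rest of the block with $u=x_{j\ell+i}$ gives $\bar F_{i+1}\le F_i+c_j$. It follows that

$$\bar F_{i+1}\le\bar F_i+\frac{c_j}{\ell-i+1},\qquad\text{and so}\qquad F_\ell\le\bar F_1+c_j\ln m.$$

In the exact version the values of $\Psi$ decrease, so $F_\ell\le\bar F_1$ and the logarithm is absent.

Now let $u_j$ be determined at the start of the block. Summing (4.1) over the whole block bounds $\bar F_1$, and we obtain

$$2\lambda\big(F_\ell-\mathbb E\Psi(u_j)\big)\le\mathbb E\big[(1+2\sigma\lambda)\|x_{j\ell}-u_j\|^2-\|x_{(j+1)\ell}-u_j\|^2\big]+2\lambda c_j(1+\ln m).$$

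Choose $u_0=u$, and $u_j=x_{j\ell}$ for $j\ge1$, and sum over $j$. The final terms add up to $\rho D^2\le9\rho Q$, which proves (4.2). □

The objective $\Psi_s$ changes from one epoch to the next, and it evaluates $f$ and $h$ at different points. We connect consecutive epochs through the Lyapunov function

$$V_s=f(z^s)+\theta h(\tilde x^s)+(1-\theta)h(\tilde x^{s-1}).$$

It satisfies $V_0=P(\tilde x^0)$ and $V_s\ge P(z^s)\ge P^*$.

**Lemma 4.3.** *Let $0\le\alpha\le1-\beta$ and $w\in\operatorname{dom}h$. The point $u$ defined by*

$$\tilde x^s-u=\beta e_{s-1}+\frac\alpha\theta(z^s-w)\tag{4.3}$$

*lies in $\operatorname{dom}h$ and satisfies*

$$\theta\big[\Psi_s(\tilde x^{s+1})-\Psi_s(u)\big]\ge V_{s+1}-V_s+\alpha\big(V_s-P(w)\big)-\frac{\sigma\alpha}2\|z^s-w\|^2.\tag{4.4}$$

*Proof.* Expanding (4.3) shows that $u$ is the convex combination

$$u=(1-\alpha-\beta)\tilde x^s+(1-\alpha)\beta\,\tilde x^{s-1}+\frac\alpha\theta w,$$

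and that $\theta u+(1-\theta)\tilde x^s=(1-\alpha)z^s+\alpha w$. Convexity of $h$ and weak convexity of $f$ give

$$\theta\Psi_s(u)+(1-\theta)h(\tilde x^s)\le(1-\alpha)V_s+\alpha P(w)+\frac{\sigma\alpha}2\|z^s-w\|^2.$$

Subtract this from the identity $\theta\Psi_s(\tilde x^{s+1})+(1-\theta)h(\tilde x^s)=V_{s+1}$. □

Let $Q_s$ denote the quantity $Q$ of epoch $s$, with $Q_{-1}=0$. Then $\mathbb E\|e_s\|^2\le JQ_s$, with equality when $J=1$.

**Lemma 4.4.** *Let $\sigma=0$, $J=1$, $\rho\le1/50$ and $\theta\ge3/5$. For a minimizer $x^*$, put*

$$W_s=\frac12\|\tilde x^s-x^*\|^2+\frac{2\lambda}\theta(V_s-P^*).$$

*Then*

$$\mathbb E\big[W_{s+1}-W_s+\lambda(V_s-P^*)\big]\le\tfrac12(Q_s+Q_{s-1}).\tag{4.5}$$

*In the exact version, $\sum_s\|e_s\|^2<\infty$ implies that the snapshots converge to a minimizer.*

*Proof.* Since $\theta\ge3/5$, we may take $\alpha=\theta/2$ and $w=x^*$ in Lemma 4.3. Combine it with (4.2), using $z^s=\tilde x^s-(1-\theta)e_{s-1}$ and

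$$-2\langle e_s,\tilde x^s-x^*\rangle=\|\tilde x^s-x^*\|^2-\|\tilde x^{s+1}-x^*\|^2+\|e_s\|^2.$$

The left side of (4.5) is then at most

$$-(\tfrac12-9\rho)Q_s-(2\beta-1+\theta)\,\mathbb E\langle e_s,e_{s-1}\rangle.$$

As $0\le2\beta-1+\theta\le1$, inequality (4.5) follows.

In the exact version with summable $\|e_s\|^2$, (4.5) shows that $W_s$ converges and $V_s\to P^*$. Thus $\|\tilde x^s-x^*\|$ converges for every minimizer $x^*$. Moreover, $\tilde x^s-z^s\to0$ and $P(z^s)\to P^*$. By lower semicontinuity, every cluster point of the bounded sequence $\tilde x^s$ is a minimizer. Taking $x^*$ to be such a point proves convergence. □

**Theorem 4.1.** *Suppose that*

$$\kappa:=1-2\beta\sqrt J>0,\qquad\theta\eta(L+\sigma)\le1,\qquad\rho\le\kappa/50.$$

*For $J=1$, the first condition is exactly $\theta>2/3$. The output of Algorithm 1 satisfies*

$$\mathbb E\|\nabla P_\lambda(z)\|^2\le\frac{45J\Delta}{\kappa\eta T}.\tag{4.6}$$

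*If, in addition, $\sigma=0$, $J=1$ and $x^*$ is a minimizer, then*

$$\mathbb EP(z)-P^*\le\frac{\|\tilde x^0-x^*\|^2}{2\eta T}+\frac{7\Delta}{\kappa S}.\tag{4.7}$$

*Proof.* The hypotheses give

$$\frac2\theta<3,\qquad4\sigma\lambda\le\rho\le\frac1{50},\qquad\mathbb E\|\beta e_{s-1}\|^2\le\beta^2JQ_{s-1}\le\frac{Q_{s-1}}4.$$

Apply Lemmas 4.2 and 4.3 with $\alpha=0$. By the Cauchy–Schwarz inequality,

$$\frac{2\lambda}\theta\,\mathbb E[V_{s+1}-V_s]\le-(1-9\rho)Q_s+\beta\sqrt J\,(Q_s+Q_{s-1})+\frac\rho8Q_{s-1}.$$

Summation gives $(\kappa-10\rho)\sum_{s<S}Q_s\le3\lambda\Delta$. Hence

$$\sum_{s<S}Q_s\le\frac{4\lambda\Delta}\kappa.\tag{4.8}$$

Next take $\alpha=\theta/2$ and $w=\operatorname{prox}_{\lambda P}(z^s)$. Put $r_s=z^s-w=\lambda\nabla P_\lambda(z^s)$. The definition of $w$ gives $\lambda(V_s-P(w))\ge\frac12\|r_s\|^2$, and (4.3) reads $x_0-u=\beta e_{s-1}+r_s/2$. We also have

$$-\mathbb E\langle x_\ell-x_0,r_s\rangle\le Q_s+\tfrac14\mathbb E\|r_s\|^2.$$

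The same two lemmas therefore yield

$$\Big(\frac14-\frac32\sigma\lambda\Big)\mathbb E\|r_s\|^2\le\frac{2\lambda}\theta\,\mathbb E[V_s-V_{s+1}]+\Big(\frac12+9\rho\Big)Q_s+\Big(\frac12+\sigma\lambda\Big)Q_{s-1}.$$

The coefficient on the left is at least $1/5$. The coefficients of $Q_s$ and $Q_{s-1}$ are at most $3/4$. Summing and using (4.8), we get $\sum_{s<S}\mathbb E\|r_s\|^2\le45\lambda\Delta/\kappa$. Since $\lambda S=\eta T/J$, this proves (4.6).

For (4.7), sum (4.5) and use (4.8), together with $W_0\le\frac12\|\tilde x^0-x^*\|^2+3\lambda\Delta$ and $P(z^s)\le V_s$. □

For finite $m$, the admissible range extends slightly beyond $3/2$.

**Theorem 4.2.** *(i) Every $\gamma\in[1,3/2)$ is admissible for all $a\in(0,1]$ and all $m\ge1$.*

*(ii) Fix $a\in(0,1)$ and $\varepsilon\in(0,1)$. For all sufficiently large $m$, every $\gamma$ with*

$$1\le\gamma\le\frac32+\frac{\pi^2-\varepsilon}{4\ln m}$$

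*is admissible for $(a,m)$.*

*Proof.* Here $J=1$ and $\rho=0$. Part (i) follows from (4.8) and Lemma 4.4. For (ii), we may assume $\beta\ge1/2$. By Lemma 4.4, it suffices to prove $\sum_s\|e_s\|^2<\infty$.

Consider one epoch, continued for one extra step to define $d_m$. We first show that

$$2\eta\big(\Psi(x_t)-\Psi(x_{t+1})\big)\ge\|d_t\|^2+\|d_{t+1}\|^2.\tag{4.9}$$

Let $\xi=-d_t/\eta-\nabla\psi(x_t)\in\partial h(x_{t+1})$ and $g=\nabla\psi(x_{t+1})+\xi$. Add the subgradient inequality for $h$ to (2.2) for the $(1/\eta)$-smooth convex function $\psi$. This gives

$$\Psi(x_t)-\Psi(x_{t+1})\ge-\langle g,d_t\rangle+\frac\eta2\Big\|g+\frac{d_t}\eta\Big\|^2=\frac\eta2\|g\|^2+\frac{\|d_t\|^2}{2\eta}.$$

Applying (2.1) to $\Psi$ gives $\|d_{t+1}\|\le\eta\|g\|$, and (4.9) follows.

Take $u=x_0-\beta e_{s-1}$, as in Lemma 4.3 with $\alpha=0$, and define

$$\delta=2\eta m\big(\Psi(x_m)-\Psi(u)\big),\qquad\Sigma_t=\|x_t-u\|^2-\|x_{t+1}-u\|^2-\frac\delta m,\qquad\Sigma=\sum_{t<m}\Sigma_t.$$

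By (4.1),

$$\Sigma_t\ge2\eta\big(\Psi(x_{t+1})-\Psi(x_m)\big)+(1-a)\|d_t\|^2\ge0.$$

Summation by parts and (4.9) give

$$\Sigma\ge(1-a)\|d_0\|^2+\sum_{t=1}^{m-1}(2t-a)\|d_t\|^2.$$

By the Cauchy–Schwarz inequality, the length of the trajectory satisfies

$$\Big(\sum_{t<m}\|d_t\|\Big)^2\le\Big(\frac12\ln m+O(1)\Big)\Sigma.\tag{4.10}$$

By telescoping, $\delta=-\|e_s\|^2-2\beta\langle e_s,e_{s-1}\rangle-\Sigma$. By (4.4), $\delta\ge\frac{2\eta m}\theta(V_{s+1}-V_s)$. Thus the sequence $R_s=\frac{2\eta m}\theta V_s+\beta\|e_{s-1}\|^2$, which is bounded below, satisfies

$$R_{s+1}-R_s\le(2\beta-1)\|e_s\|^2-\beta\|e_s+e_{s-1}\|^2-\Sigma.\tag{4.11}$$

We claim that, for large $m$,

$$\Sigma+\beta\|e_s+e_{s-1}\|^2\ge\frac{\pi^2-\varepsilon/2}{2\ln m}\|e_s\|^2.\tag{4.12}$$

Suppose not, and put $r=\|e_s\|/2>0$. The following estimates, as $m\to\infty$, are uniform over problems and epochs. We have $\Sigma=o(r^2)$ and $e_{s-1}=-e_s+o(r)$. Since $\beta=\frac12+o(1)$,

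$$x_0-u=-\tfrac12e_s+o(r),\qquad x_m-u=\tfrac12e_s+o(r).$$

Hence $\delta=\|x_0-u\|^2-\|x_m-u\|^2-\Sigma=o(r^2)$. For every $t\le m$, it follows that

$$\|x_t-u\|^2=\|x_0-u\|^2-\frac{t\delta}m-\sum_{i<t}\Sigma_i=r^2+o(r^2).$$

Also, $\|d_t\|^2\le\Sigma/(1-a)=o(r^2)$ for $t<m$. The polygon through $x_0,\dots,x_m$ therefore stays outside a ball of radius $(1-o(1))r$ about $u$, and it joins nearly opposite directions. Projection onto this ball does not increase length, so the polygon has length at least $(\pi-o(1))r$. Now (4.10) gives

$$\Sigma\ge\frac{\pi^2-o(1)}{2\ln m}\|e_s\|^2,$$

a contradiction. This proves (4.12).

Combining (4.11) and (4.12) gives $R_{s+1}\le R_s-\frac\varepsilon{4\ln m}\|e_s\|^2$. Hence $\sum_s\|e_s\|^2<\infty$. □

## 5. Sharpness of the conditions

All examples in this section have $h=0$ and $f_1=\dots=f_n=f$. They therefore apply to every $n$ and every mini-batch size, and the algorithm reduces to (3.3).

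### 5.1. A gradient trajectory that makes a half turn

Normalize $L=1$ and put $\tau=am$. For large $\tau$, define $\omega>0$ by

$$\tau=2\pi\omega^{-4}e^{\pi/\omega},\qquad\text{so that}\qquad\omega=\frac{\pi+o(1)}{\ln\tau}.$$

Identify $\mathbb R^2$ with $\mathbb C$, and write $y=re^{i\varphi}$ with a continuously tracked angle. For $c\ge0$, let

$$A(\varphi)=ce^{-\varphi/\omega},\qquad\phi(y)=rA(\varphi).$$

The gradient of $\phi$ depends only on the angle. It is $g(\varphi)=A(\varphi)(1-i/\omega)e^{i\varphi}$, and

$$\phi(y)=\langle g(\varphi),y\rangle,\qquad g'(\varphi)=i\chi(\varphi)e^{i\varphi},\qquad\chi=(1+\omega^{-2})A.\tag{5.1}$$

Consider the iteration $y_0=1$, $y_{k+1}=y_k-ag_k$, where $y_k=r_ke^{i\varphi_k}$, $g_k=g(\varphi_k)$ and $A_k=A(\varphi_k)$.

**Lemma 5.1.** *If $\tau$ is sufficiently large, there is $c\in(0,\omega^5]$ with the following properties. All implied constants are absolute.*

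*(a) The angles increase strictly from $\varphi_0=0$ to $\varphi_m=\pi$. The radii decrease, and $r_k=e^{-\omega\varphi_k+O(\omega^4)}\ge1/2$. Moreover, $|g_k|^2\le2\omega^3A_k$ and $\tau A_m\le2\pi\omega$.*

*(b) The triples $(y_k,g_k,r_kA_k)$, $0\le k\le m$, satisfy (2.2) strictly.*

*(c) For every $k\le m$ and every real $\xi\ge\omega^2$,*

$$\xi\operatorname{Re}g_k\ge|g_k|^2-(\xi+48\omega^3)A_m.\tag{5.2}$$

*Proof.* (a) The iteration reads $y_{k+1}=y_k(1+\delta_k(i-\omega))$, where $\delta_k=aA_k/(\omega r_k)$. If $\delta_k\le\omega^4$, taking logarithms gives

$$\varphi_{k+1}-\varphi_k=\delta_k\big(1+O(\omega^4)\big),\qquad\ln r_{k+1}-\ln r_k=-\delta_k\big(\omega+O(\omega^4)\big).$$

These relations imply $\delta_{k+1}\le\delta_k$. Since $\delta_0\le\omega^4$, they hold for all $k$ and all $c\in[0,\omega^5]$.

The angle $\varphi_m$ is continuous in $c$ and vanishes at $c=0$. For $c=\omega^5$, each step with $\varphi_k\le\pi$ increases the angle by at least $\frac12a\omega^4e^{-\pi/\omega}=\pi/m$, so $\varphi_m\ge\pi$. We may therefore choose $c$ with $\varphi_m=\pi$.

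The estimate for $r_k$ follows from the displayed relations. We have $\chi\le2\omega^3$ on $[0,\pi]$ and $|g_k|^2=\chi(\varphi_k)A_k$. Finally, $\pi\ge\frac12\sum_{k<m}\delta_k\ge\tau A_m/(2\omega)$.

(b) Let $I$ be the interval between $\varphi_j$ and $\varphi_k$, and let $M=\int_I\chi>0$. By (5.1), $|g_j-g_k|\le M$, and the left side of (2.2) equals

$$\langle g_j-g_k,y_j\rangle=r_j\int_I\chi(\varphi)\,|\sin(\varphi_j-\varphi)|\,d\varphi.$$

The part of $I$ on which $|\sin(\varphi_j-\varphi)|\le4M$ has length at most $4\pi M$. The integral of $\chi$ over it is at most $8\pi\omega^3M\le M/2$. The displayed quantity is thus at least $\frac12\cdot4M\cdot\frac M2=M^2$, which exceeds $\frac12|g_j-g_k|^2$.

(c) We have $\operatorname{Re}g_k=A_k(\cos\varphi_k+\omega^{-1}\sin\varphi_k)$. If $\varphi_k\le\pi-\pi\omega$, the bracket is at least $1$, so $\xi\operatorname{Re}g_k\ge\omega^2A_k\ge|g_k|^2$.

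Otherwise $A_k\le e^\pi A_m\le24A_m$, so $|g_k|^2\le48\omega^3A_m$. By (5.1), $\operatorname{Re}g$ decreases on $[0,\pi]$. Hence $\operatorname{Re}g_k\ge\operatorname{Re}g(\pi)=-A_m$, and (5.2) follows. □

### 5.2. Failure on strongly convex functions

**Theorem 5.1.** *For every $\varepsilon>0$ there is $\tau_0$ with the following property. Suppose $a\in(0,1]$, $am\ge\tau_0$ and*

$$\gamma\ge\frac32+\frac{\pi^2+\varepsilon}{4\ln(am)}.$$

*Then there are an $L$-smooth strongly convex function $f$ on $\mathbb R^d$, with $d\le7$, and an initial point such that $\inf_s\|\nabla f(\tilde x^s)\|>0$. In particular, $\gamma$ is not admissible.*

*Proof.* Take $L=1$. Use the trajectory of Lemma 5.1, which ends at $y_m=-q$ with $q=e^{-\pi\omega+O(\omega^4)}$. Let $\theta_0>0$ be a small absolute constant, to be fixed in Case 2.

*Case 1: $\theta\ge\frac12+\theta_0$.* We construct a cycle of period two in $\mathbb R^3$. Since

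$$\frac{1+2\omega^2}{1+q}=\frac12+\frac{\pi\omega}4+O(\omega^2)=\frac12+\frac{\pi^2+o(1)}{4\ln\tau},$$

for large $\tau$ we have $\beta(1+q)\ge1+2\omega^2$. We also have $\beta\le1-\omega^2$. Define $B$ by $2B=\beta(1+q)+q-1$. Then

$$q+2\omega^2\le2B\le2q-\omega^2.\tag{5.3}$$

Consider the triples

$$p_k=(B+\operatorname{Re}y_k,\operatorname{Im}y_k,0),\qquad G_k=(\operatorname{Re}g_k,\operatorname{Im}g_k,0),\qquad F_k=r_kA_k,$$

together with their images $(Up_k,UG_k,F_k)$ under the orthogonal involution $U(u_1,u_2,u_3)=(-u_1,u_3,u_2)$. By construction,

$$p_{k+1}=p_k-aG_k,\qquad p_0+\gamma(p_m-p_0)=Up_0.$$

So any function interpolating these data makes the snapshots alternate between $p_0$ and $Up_0$. It remains to check that (2.2) holds strictly.

Within each arc, this is Lemma 5.1(b). By symmetry, the only other case compares the linearization at $p_k$ with the value at $Up_j$. By (5.1), this linearization takes the value $-\xi_j\operatorname{Re}g_k$ at $Up_j$, where

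$$\xi_j=2B-r_j\cos\alpha_j,\qquad\alpha_j=\pi-\varphi_j.$$

It therefore suffices to prove

$$r_jA_j+\xi_j\operatorname{Re}g_k>|g_j|^2+|g_k|^2.\tag{5.4}$$

Since $\cos\alpha\le e^{-\alpha^2/2}$ on $[0,\pi]$,

$$r_j\cos\alpha_j\le q\exp\big(\omega\alpha_j-\alpha_j^2/2+O(\omega^4)\big)\le q+\omega^2.$$

With (5.3) and $q\le r_j$, this gives

$$\omega^2\le\xi_j\le r_j(2-\cos\alpha_j)-\omega^2.$$

Furthermore, $A_j=e^{\alpha_j/\omega}A_m\ge(2-\cos\alpha_j)A_m$. Consequently, for small $\omega$,

$$r_jA_j-|g_j|^2\ge(r_j-2\omega^3)(2-\cos\alpha_j)A_m\ge(\xi_j+\omega^2-6\omega^3)A_m>(\xi_j+48\omega^3)A_m.$$

Adding (5.2) with $\xi=\xi_j$ proves (5.4). Lemma 2.1 and the remark after it provide the required $f$.

*Case 2: $|\theta-\frac12|\le\theta_0$.* We construct a cycle of period four in $\mathbb R^3\times\mathbb R^4$. First add a real coordinate $w$, and replace $\phi(y)$ by $\phi(y)+20A_mw$. The trajectory becomes $(y_k,w_k)$, with

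$$w_k=-20kaA_m\in[-40\pi\omega,0].$$

Its gradients are $(g_k,20A_m)$, and its values are $r_kA_k+20A_mw_k$. The added linear term does not affect Lemma 5.1(b).

Let the orthogonal map $U$ act on $\mathbb R^3$ by $(u_1,u_2,u_3)\mapsto(-u_2,u_1,-u_3)$, and let it permute the basis of $\mathbb R^4$ cyclically. Define points of $\mathbb R^3$ by

$$X_0=K(1,-1,\sqrt2),\qquad X_l=U^lX_0,\qquad Z_l=(1-\theta)X_l+\theta X_{l+1}.$$

Choose $K>0$ so that $\|Z_0-X_0\|$ equals the distance between the endpoints of the trajectory. This distance is $2+O(\omega)$.

Embed the $(y,w)$-space isometrically as follows. The imaginary axis points along the first basis vector of $\mathbb R^4$. The $(\operatorname{Re}y,w)$-plane maps onto $X_0+\operatorname{span}\{Z_0-X_0,(1,0,0)\}$, sending the two endpoints to $X_0$ and $Z_0$. We choose the orientation for which the $w$-axis is within $O(\omega)$ of $(1,0,0)$.

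Denote the embedded triples by $(p_k,G_k,F_k)$, and add their images under $U$, $U^2$ and $U^3$. Since $X_l+\gamma(Z_l-X_l)=X_{l+1}$, an interpolating function produces the cycle $X_0,X_1,X_2,X_3$.

By symmetry, it remains to compare the linearization at $p_k$ with the value at $U^lp_j$, for $l=1,2,3$. Project $U^lp_j$ orthogonally onto the embedded $(y,w)$-space. The projection has zero imaginary part, so we write it as $(-\xi,w)$.

In the limit $\omega\to0$, $\theta\to1/2$, a point $K(u_1,u_2,u_3)$ has coordinates

$$\xi=1+\tfrac23(u_2-\sqrt2\,u_3),\qquad w=\tfrac2{\sqrt3}(u_1-1).$$

At $X_1,X_2,X_3$ we get $\xi=3,\frac13,\frac53$ and $w\le0$. At $Z_1,Z_2,Z_3$ we get $\xi=\frac53,1,\frac13$ and $w\le-2/\sqrt3$. The $\mathbb R^3$-component of $U^lp_j$ is within $O(\omega)$ of

$$\frac{1+\cos\varphi_j}2X_l+\frac{1-\cos\varphi_j}2Z_l.$$

Hence we can fix $\theta_0$ so that, for all small $\omega$,

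$$\tfrac14\le\xi\le4,\qquad w_j\ge-\tfrac14,\qquad w\le1,\qquad\text{and }w\le-\tfrac12\text{ if }\varphi_j\ge\tfrac\pi2.$$

The left side of (2.2) for this pair is

$$r_jA_j+20A_m(w_j-w)+\xi\operatorname{Re}g_k.$$

If $\varphi_j\ge\pi/2$, the middle term is at least $5A_m$. Otherwise it is at least $-25A_m$, while $\frac12r_jA_j\ge\frac14e^{\pi/(2\omega)}A_m\ge30A_m$. In both cases the first two terms sum to at least $\frac12r_jA_j+5A_m$. By (5.2), for small $\omega$ the whole expression is at least

$$\tfrac14A_j+|g_k|^2+\tfrac12A_m>|g_j|^2+|g_k|^2+800A_m^2\ge\tfrac12\|U^lG_j-G_k\|^2.$$

Lemma 2.1 again provides $f$.

*Case 3: $\theta\le\frac12-\theta_0$.* Take $f(x)=x^2/2$ and $\tilde x^0=1$. Each epoch multiplies the snapshot by $1-\gamma(1-(1-a)^m)$. This factor is at most $-1$ once $e^{-\tau}\le2\theta_0$. □

For fixed $a\in(0,1)$, Theorems 4.2 and 5.1 together prove (1.2).

### 5.3. Failure on nonconvex functions

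**Theorem 5.2.** *If $(1-\theta)^2\sigma\eta m\ge4$, there is a bounded $\sigma$-smooth function $f$ on $\mathbb R$ for which Algorithm 1, started at $0$, has $f'=-1$ at every snapshot and every interpolation point.*

*Proof.* Let $H=\eta m$ and $\sigma'=4/((1-\theta)^2H)\le\sigma$. Define

$$f'(x)=\begin{cases}-1,&0\le x\le\theta H,\\-1+\sigma'\min\{x-\theta H,\,H-x\},&\theta H\le x\le H,\end{cases}$$

and extend it with period $H$. This derivative is $\sigma'$-Lipschitz. Its integral over a period is zero, so $f$ is bounded. By induction, $\tilde x^s=sH$ and $y_t=sH+\theta\eta t$ for $0\le t\le m$. The derivative equals $-1$ at all these points. □

This condition has the right order. Consider the exact version with $m$ a power of two, $a\le1/2$ and $\sigma\eta\le1/400$. Let $J$ be the least divisor of $m$ with $J\ge400\sigma\eta m$. Then Theorem 4.1 applies with $\kappa\ge1/2$ whenever

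$$\beta^2\max\{1,800\sigma\eta m\}\le1/16.$$

For large $\sigma\eta m$, the tolerated amount of negative momentum is therefore $1-\theta=\Theta((\sigma\eta m)^{-1/2})$.

### 5.4. Gradient complexity

**Corollary 5.1.** *Fix $\theta\in(0,1)$, and let implied constants depend on $\theta$.*

*(i) Suppose $\theta>2/3$. Take $m=b=\lceil\sqrt n\rceil$, $\Lambda=1+\ln m$, $\kappa=3-2/\theta$ and*

$$\eta=\min\Big\{\frac1L\sqrt{\frac\kappa{200\Lambda}},\ \frac\kappa{400\sigma m\Lambda}\Big\},$$

*omitting the second term if $\sigma=0$. Then Algorithm 1 attains $\mathbb E\|\nabla P_{\eta m}(z)\|^2\le\varepsilon$ with*

$$O\Big(n+\big(L\sqrt{n\Lambda}+\sigma n\Lambda\big)\frac\Delta\varepsilon\Big)$$

*component gradients.*

*(ii) Suppose the parameters ensure $\liminf_s\mathbb E\|\nabla f(\tilde x^s)\|=0$ on all problems with $h=0$ and constants $L,\sigma$. Then, for small $\varepsilon$, the worst-case cost of reaching the accuracy in (i) is $\Omega(\sigma n\Delta/\varepsilon)$. If $\theta<2/3$, it is $\Omega(Ln\Delta/\varepsilon)$, even when $\sigma=0$.*

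*Proof.* (i) With $J=1$, these parameters satisfy $\rho\le\kappa/50$ and $\theta\eta(L+\sigma)\le1$. An epoch costs $n+2mb=O(n)$ component gradients. By (4.6), $\lceil45\Delta/(\kappa\eta m\varepsilon)\rceil$ epochs suffice.

(ii) Theorem 5.2 forces $\sigma\eta m=O(1)$. If $\theta<2/3$, Theorem 5.1 forces $L\eta m=O(1)$. Now take the $L$-smooth Huber function with slope $\sqrt{2\varepsilon}$ and minimum zero, started at value $\Delta$. On its linear part, each epoch decreases $f$ by $2\varepsilon\eta m$. The squared stationarity measure equals $2\varepsilon$ until $f=O(\varepsilon(\eta m+1/L))$. Thus $\Omega(\Delta/(\varepsilon\eta m))$ epochs are needed, and each costs at least $n$. □

Table 2 summarizes these bounds.

**Table 2.** Cost of MNMPSVRG for fixed $\theta$, in units of $\Delta/\varepsilon$. Logarithms and the additive term $n$ are omitted.

| Momentum parameter | $\sigma\le L/\sqrt n$ | $L/\sqrt n\le\sigma\le L$ |
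|---|---|---|
| $2/3<\theta<1$ | $O(\sqrt n\,L)$ | $\Theta(n\sigma)$ |
| $0<\theta<2/3$ | $\Omega(nL)$ | $\Omega(nL)$ |

## 6. Conclusions

The value $\theta=2/3$ separates two regimes of the one-parameter negative momentum method. Above it, long epochs are compatible with large step sizes, even with a nonsmooth regularizer and mild nonconvexity. Below it, a step size of order $1/(mL)$ is necessary even for strongly convex functions. In the language of over-relaxation, the limit for $m$ gradient steps on a convex function is $\frac32+\frac{\pi^2+o(1)}{4\ln m}$.

These results determine the range of the momentum parameter. They do not improve the best gradient complexities known for other methods. The correction in (1.2) decays slowly, and our cycles with $\theta\ge1/2$ need very long epochs. The exact threshold for moderate $m$, the threshold in dimension two, and the time-varying rule for $\theta$ tested in [6] are not settled here.
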